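# Clone Size as a Clock: Identifying Intermediate Cell Fate Dynamics from Barcoded Snapshots under Neutral Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A static barcode shows which cells are related, but not when they separated or which states their ancestors visited. We show that clone size supplies the missing time information. We study binary branching Markov models in which daughters inherit their mother's state, and call growth *neutral* when division, death and capture do not depend on that state. Under neutral growth, one barcoded snapshot determines how much of the variance of fate had been decided at every earlier time, measured on a division clock, for arbitrary hidden dynamics. If cells follow a smooth, nondegenerate, time-dependent diffusion on a closed manifold and their final states are observed, the snapshot determines the whole path law, exactly up to the clock and a moving change of coordinates. Within the class of gradient drifts with time-independent noise, both ambiguities disappear. Two destructive snapshots determine any hidden Markov dynamics between them, up to the clock and relabelling, under neutral growth and a completeness condition. For state-dependent growth, we bound the error in dating fate decisions by an observable quantity.

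**Relevance to Life Sciences.** Dating fate decisions usually relies on imaging, reconstructed lineage trees or a parametric model. Under neutral growth, the dependence of fate composition on clone size is enough, and this is already recorded in static barcoding experiments. It separates variability fixed in the founder from variability acquired later. Fine time resolution is expensive: for a binary fate and $M$ clones, the minimax error is of order $1/\log M$.

**Mathematical Content.** We write the generating functional of a clone as a resolvent of $\Gamma-\mathbf T$. Here $\Gamma$ is a weighted division hazard accumulated along one lineage, and $\mathbf T$ is the self-adjoint operator whose spectral projections are the conditional expectations given that lineage's past. When $\Gamma$ is constant, second-order perturbation recovers spectral measures of $\mathbf T$. These give unitary maps between competing models at every time. We prove that the maps come from point transformations, using a cancellation for diffusions and a three-way moment identity for complete hidden Markov models.

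## 1. Introduction

Barcoding experiments such as CellTagging and LARRY give the descendants of a founder a common heritable label and read it together with their transcriptomes [2, 3]. A clone is then an unordered collection of measurements. It has no tree and no division times, and its ancestors are never seen. The biological questions concern those ancestors: which states they passed through, and when their fates became fixed.

Yang, Ying, Wang, Zhou and Zhang [1] formulate fate prediction from such data as the recovery of an unknown endpoint coupling $\pi_\star$. Their model, LIFT, generates paths from a latent variable drawn at the initial time. They show that conditional variance is the irreducible error of deterministic prediction, and they bound their own error in terms of a supplied coupling. They also point out that endpoint constraints identify neither the intermediate paths nor the origin of the conditional variance. This is true of a coupling. We ask whether it is true of the barcoded data from which the coupling is built.

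Without lineage information, the limits are well understood [4]. A time-dependent gradient drift is determined by all time marginals when the noise is known [5]. For time-independent gradient drift, a constant noise level can also be recovered away from equilibrium [6]. If the drift is an unrestricted function of time, even the complete family of marginals cannot reveal circulation [7].

Lineage information helps. The closest earlier work is the kin correlation analysis of Hormoz et al. [8], which recovers transition rates among finitely many states from endpoint measurements on *known* pedigrees. Reconstructed trees have also been used to date commitment [9], to correct for proliferation [10], and to impute ancestral states from several sampling times [11]. Methods for static barcodes use regularization [12] or parametric models [13]. To our knowledge, none of these results identifies freely time-dependent dynamics from endpoint barcodes.

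Our starting point is an identity. Under neutral growth, let $V_n$ be the mean square of the total fate score in clones of size $n$. Then

$$
V_{n+1}-2V_n+V_{n-1}=2\int\chi(\theta)^n\,\nu(d\theta). \tag{1.1}
$$

The measure $\nu$ records when the variance of fate is resolved, and $\chi$ is an explicit decreasing function. Clones of different sizes therefore supply all moments of the decision time. We develop this observation into three identification theorems.

1. **Decision times** (Theorem 4.1). Under neutral growth, one snapshot determines $\nu$ on a division clock, whatever the hidden Markov dynamics. Under state-dependent growth, it determines a smoothed version with an explicit error.
2. **Paths from one snapshot** (Theorem 4.2). For smooth nondegenerate diffusions on a closed manifold, with observed final states and geometric clone sizes, we find the complete set of invariants. Time dependence is arbitrary. Under neutral growth, one barcoded snapshot replaces the whole time course required in the gradient model of [5], and the noise need not be known (Corollary 4.3).
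3. **Hidden paths from two snapshots** (Theorem 4.4). Under neutral growth and completeness, the design considered in [1] determines the intermediate Markov process up to the clock and relabelling. The measurement noise may be unknown.

Several ingredients have earlier sources. Reading timing from clonal variance goes back to Luria and Delbrück [14]. Neutral clones have geometric size [15] and independent node depths [16], which gives another route to (1.1). Time operators appear in [17], and resolvents of weighted sums of conditional expectations in [18]. Our last step for hidden states adapts the operator argument of Hu and Schennach [19]. The finite-sample bounds use moment matching as in [20]. We have not found the representation in Theorem 3.1, or its consequences for identification, in the literature.

Section 2 defines the model, and Section 3 gives the spectral representation. Section 4 states the identification theorems. Section 5 treats finite samples and examples, and Section 6 discusses limitations. All proofs are in the Supplementary Materials.

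## 2. Problem Formulation and Intermediate Fate Dynamics

### 2.1. Barcoded clones and the target dynamics

Each clone starts at time $0$ from one cell with a random state in a Polish space $E$. States move as a càdlàg Markov process, possibly inhomogeneous in time. We assume that its laws depend measurably on the starting time and state, and that the Markov property holds for the usual augmentation of its filtration.

A cell in state $x$ divides at rate $b(t,x)$ and dies at rate $\delta(t,x)$. Both daughters start at the mother's state and then evolve independently. At time $1$, each cell is independently captured with probability $\varrho(x)$ and gives a readout with law $\mathsf K(x,\cdot)$ on a Polish space. The functions $b,\delta,\varrho$ are bounded and Borel, and $b,\varrho$ are bounded away from zero. Growth is **neutral** if these three functions do not depend on $x$.

We observe the unordered readouts $Y_1,\dots,Y_N$. Their law given $N\ge1$ is the **clone law**. A quantity is *determined* if it agrees in any two models of the stated class that have the same observed law. Expectation for the branching process is written $\mathsf E$.

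The target is the history of a typical captured cell. If $S^i$ is the ancestral path of cell $i$, define the **tagged lineage** $(S,Y)$ by

$$
\mathbb E\,F(S,Y)=\frac{\mathsf E\sum_{i\le N}F(S^i,Y_i)}{\mathsf EN}.
$$

It is Markov. Under neutral growth, $S$ has the law of the underlying cell motion. Write $\mu_t$ for its marginals and $(\mathcal F_t)$ for its augmented filtration, with $Y$ included in $\mathcal F_1$. Put $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. For bounded $f$, let

$$
p_t^f=\mathbb E_t f(Y).
$$

For $t<1$ this is a function of $S_t$. When $f$ indicates a fate, it is the fate probability of the ancestor at time $t$.

Let $m_t(x)$ be the expected number of captured descendants of a cell at $(t,x)$. The **division clock** and its inverse are

$$
\lambda_t=b(t,S_t)m_t(S_t),\qquad \Gamma_t=\int_0^t\lambda_r\,dr,\qquad \tau_\theta=\inf\{t:\Gamma_t\ge\theta\}\wedge1 .
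$$

Write $\Gamma=\Gamma_1$. Under neutral growth the clock is deterministic. For constant rates with $r=b-\delta\ne0$, we have $\Gamma_t/\Gamma=(1-e^{-rt})/(1-e^{-r})$, so the net growth rate converts it to physical time.

For real bounded $f$, the **decision measure** $\nu_f$ on $[0,\infty)$ is defined by

$$
\nu_f([0,\theta])=\mathbb E\big[(p^f_{\tau_\theta})^2\big].
$$

Its tail is

$$
\mathcal E_f(\theta)=\nu_f((\theta,\infty))=\mathbb E\operatorname{Var}\big(f(Y)\mid\mathcal F_{\tau_\theta}\big).
$$

This is the irreducible prediction error of [1], evaluated at an intermediate time and with access to the complete hidden state.

### 2.2. Limitations of pooled pairs and small clones

Pooling all pairs that share a barcode discards most of the time information. By Theorem 3.1 below, neutral growth gives

$$
\frac{\mathsf E\sum_{i<j}f(Y_i)f(Y_j)}{\mathsf EN}=\int(\Gamma-\theta)\,\nu_f(d\theta),
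$$

which is a single average over decision times. Keeping only clones of bounded size also loses information.

**Proposition 2.1 (Limited resolution of small clones).** *Fix neutral rates and an integer $k\ge1$. There are two models with these rates and readouts in $\{-1,1\}$ whose clone laws agree on $\{N\le k\}$, but whose curves $\mathcal E_f$, for $f(y)=y$, differ by exactly $1/k$ at all but finitely many $\theta\in[0,\Gamma]$.*

Identification must therefore use all clone sizes together. The next section gives a formula that does so.

## 3. Spectral Representation of Barcoded Clones

### 3.1. The time operator

Work in $L^2(\mathbb P)$ with the bilinear pairing $\langle F,G\rangle=\mathbb E[FG]$. A function $f$ of the readout also denotes multiplication by $f(Y)$. The projections $\Pi_\theta=\mathbb E[\,\cdot\mid\mathcal F_{\tau_\theta}]$ increase to the identity and are right-continuous. With $\Pi_{0-}=0$, define the bounded self-adjoint operators

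$$
\mathbf T=\int_{[0,\infty)}\theta\,d\Pi_\theta,\qquad \mathbf B=\int_0^1\lambda_t\mathbb E_t\,dt .
$$

Then $\mathbf T1=0$, and $\nu_f$ is the spectral measure of $\mathbf T$ at $f(Y)$. The clone law determines the functional

$$
\Lambda(f)=\frac{\mathsf E\big[1-\prod_{i\le N}(1-f(Y_i))\big]}{\mathsf EN},
$$

because empty clones contribute to neither expectation.

**Theorem 3.1 (Resolvent representation).** *In every model of Section 2.1, $\mathbf B=\Gamma-\mathbf T$. For every bounded $f$ and $n\ge1$,*

$$
\frac{\mathsf E\sum_{i_1<\dots<i_n}f(Y_{i_1})\cdots f(Y_{i_n})}{\mathsf EN}=\langle1,f(\mathbf Bf)^{n-1}1\rangle. \tag{3.1}
$$

*For real or complex $f$ of sufficiently small supremum norm,*

$$
\Lambda(f)=\langle1,f(I+\mathbf Bf)^{-1}1\rangle. \tag{3.2}
$$

Neutrality is not needed here. When $f$ does not vanish, the operator in (3.2) is $(1/f+\Gamma-\mathbf T)^{-1}$. The test function thus acts as a perturbation of the time operator.

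### 3.2. Clones of a given size

**Corollary 3.2 (Clone size as a clock).** *The size of a nonempty clone is geometric if and only if $\Gamma$ is almost surely a constant $\gamma$. In that case put*

$$
q=\frac{\gamma}{1+\gamma},\qquad \chi(\theta)=\frac{\gamma-\theta}{q(1+\gamma-\theta)},\qquad \mathbf Q=\chi(\mathbf T).
$$

*Then $\mathsf P(N=n\mid N\ge1)=(1-q)q^{n-1}$, and for bounded $g$,*

$$
\mathsf E\Big[\prod_i g(Y_i)\,\Big|\,N=n\Big]=\langle1,g(\mathbf Qg)^{n-1}1\rangle. \tag{3.3}
$$

*Identity (1.1) holds for $n\ge1$ with $\nu=\nu_f$, $V_0=0$ and $V_n=\mathsf E[(\sum_if(Y_i))^2\mid N=n]$.*

## 4. Identification of Decision Times and Intermediate Paths

### 4.1. Decision times for arbitrary hidden dynamics

Define

$$
\bar\gamma(y)=\mathbb E[\Gamma\mid Y=y],\qquad \kappa^2=\mathbb E\big[(\Gamma-\bar\gamma(Y))^2\big].
$$

The number $\kappa$ measures the variation in growth that the readout does not explain. It vanishes under neutral growth. For large $|\zeta|$, set

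$$
J_f(\zeta)=\frac{\zeta^2}{2}\,\frac{\partial^2}{\partial\eta^2}\Big|_{\eta=0}\Lambda\Big(\frac1{\zeta-\bar\gamma-\eta f}\Big).
$$

**Theorem 4.1 (Dating fate decisions).** *Consider any model of Section 2.1 and any real $f$ with $|f|\le1$.*

*(a) The clone law determines $\bar\gamma$, $\kappa$ and $J_f$. The function $J_f$ extends holomorphically to the upper half-plane.*

*(b) For every real $\theta$ and every $\epsilon>0$ with $\epsilon\ge\kappa$,*

$$
\left|-\frac1\pi\operatorname{Im}J_f(\theta+i\epsilon)-\frac1\pi\int\frac{\epsilon\,\nu_f(ds)}{(\theta-s)^2+\epsilon^2}\right|\le\frac{2\kappa}{\epsilon^2}. \tag{4.1}
$$

*(c) If $\kappa=0$, the clone law determines $\nu_f$. It therefore determines $\mathbb E[p^f_{\tau_\theta}p^g_{\tau_\theta}]$ for all bounded $f,g$ and all $\theta$.*

The hypothesis of (c) is a property of the observed law. Part (b) shows that a departure from neutrality is not amplified exponentially, although $J_f$ is obtained by analytic continuation.

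### 4.2. Path reconstruction from one snapshot

A **diffusion model** has the following properties:

- $E$ is a closed connected smooth manifold, and the readout is the final state.
- The motion has an elliptic generator with diffusion tensor $a_t$, and all its coefficients are smooth in $(t,x)$.
- The functions $b,\delta,\varrho$ are smooth and may depend on the state.
- The founder law has a smooth positive density.

The tagged lineage is again such a diffusion. Write its generator as

$$
L_th=\tfrac12\operatorname{div}_{\mu_t}(a_t\,dh)+c_t\cdot\nabla h,
$$

where $\operatorname{div}_\mu$ is the divergence relative to $\mu$. The vector field $c_t$ is the probability-flow velocity. Let $\Phi_t$ be its flow, normalized by $\Phi_1=\mathrm{id}$, and define

$$
\widehat a_t=(\Phi_t^{-1})_*a_t .
$$

This is the noise seen in coordinates that move with the probability flow.

**Theorem 4.2 (Complete invariants of one snapshot).** *A diffusion model with geometric clone size has a deterministic division clock. Take two such models, and in each use $\Gamma_t/\gamma\in[0,1]$ as the time variable. The following are equivalent.*

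*(i) Their clone laws agree.*

*(ii) $\gamma=\gamma'$, $\mu_1=\mu_1'$, and $\widehat a_t=\widehat a'_t$ for all $t\in[0,1]$.*

*(iii) $\gamma=\gamma'$, and there is a smooth family of diffeomorphisms $\Psi_t$, with $\Psi_1=\mathrm{id}$, such that $(\Psi_t(S_t))_t$ has the law of $(S'_t)_t$.*

Every neutral diffusion model is covered. Its competitors may have state-dependent growth, since matching the clone law forces their sizes to be geometric.

Fate probabilities are unchanged by the relabelling in (iii). The snapshot therefore determines the law of the entire fate-probability path in the division clock. This includes, for example, the distribution of the first time at which a fate probability exceeds $0.9$.

Standard modelling assumptions remove the remaining ambiguity.

**Corollary 4.3 (Recovery of a time-dependent landscape).** *Consider neutral diffusion models with generator $\frac12\Delta_g+v_t$, where the unknown metric $g$ does not depend on time. Suppose two of them have the same clone law, and that either*

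*(a) in each model, $v_t$ is a gradient for its metric at every time, or*

*(b) the metric of the first model has no nonzero Killing field.*

*Then they have the same metric, founder law and division clock, and the same drift $v_t$ at every physical time $t\in[0,1]$.*

For example, take $dS_t=-\nabla\phi(t,S_t)\,dt+\sigma\,dB_t$ on a flat torus, with neutral growth. The clone law at time $1$ determines $\sigma$, the field $\nabla\phi$ on all of space-time, and every earlier marginal. In case (b), it also determines arbitrary time-dependent circulation.

### 4.3. Hidden paths from two destructive snapshots

Return to a general state space and assume neutral growth. At a time $t_0\in(0,1)$, each living cell is independently removed with probability $\varrho_0\in(0,1)$ and gives a readout through a kernel $\mathsf K_0$. The remaining cells continue to time $1$. We observe both collections of readouts, given that at least one is nonempty. The kernels and capture probabilities are unknown.

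Attach two variables to the tagged lineage:

- $X$ is the early readout that its ancestor would have given.
- $\widetilde X$ is the early readout of a clone-mate of that ancestor, when all pairs are pooled. A formula is given in SM4.

The true coupling $\pi_\star$ is the law of $(X,Y)$. Pooling pairs within barcodes yields the law of $(\widetilde X,Y)$ instead.

Call the model **complete** if, for every $t\in[t_0,1)$ and $h\in L^2(\mu_t)$, each of the conditions

$$
\mathbb E[h(S_t)\mid Y]=0,\qquad \mathbb E[h(S_t)\mid\widetilde X]=0
$$

separately implies $h=0$. Proposition 5.2 gives examples.

**Theorem 4.4 (Identification of hidden intermediate dynamics).** *Suppose two complete neutral models have the same two-snapshot law. Then $\int_{t_0}^1\lambda_t\,dt$ is the same in both. Compare them at equal values of $\int_{t_0}^t\lambda_r\,dr$. There are measure-preserving bijections $\Psi_t:(E,\mu_t)\to(E',\mu'_t)$, defined up to null sets, such that*

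$$
\big(X,(\Psi_t(S_t))_{t_0\le t<1},Y\big)\quad\text{and}\quad\big(X',(S'_t)_{t_0\le t<1},Y'\big)
$$

*have the same finite-dimensional distributions.*

The two state spaces need not be given in advance. The theorem identifies the hidden process itself, and with it the fate-probability paths and $\pi_\star$.

## 5. Finite-Sample Accuracy and Examples

### 5.1. Estimating the decision curve

**Theorem 5.1 (Minimax rate).** *Fix known neutral rates with $\Gamma=\gamma$. Consider all models with these rates and readouts in $\{-1,1\}$, and let $f(y)=y$. Given $M\ge2$ independent nonempty clones,*

$$
\frac{c}{\log M}\le\inf_{\widehat{\mathcal E}}\ \sup_{\text{models}}\ \mathsf E\int_0^\gamma|\widehat{\mathcal E}(\theta)-\mathcal E_f(\theta)|\,d\theta\le\frac{C}{\log M},
$$

*where $c,C>0$ depend only on $\gamma$.*

The slow rate concerns the whole curve. By (1.1), each fixed moment $\int\chi^n\,d\nu_f$ can be estimated at rate $M^{-1/2}$.

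### 5.2. Examples

**Predetermined and acquired fate.** Consider two neutral models with a fair binary fate. In the first, every lineage decides at clock time $\gamma/2$. In the second, half of the founders are already committed, and the descendants of the others decide independently at the end. The models have the same terminal population and the same pooled pairs. However, (SM1.3) below gives $V_n/n^2\to\nu_f(\{0\})$, which is $0$ in the first model and $1/2$ in the second.

**Exact dating with state-dependent division.** Suppose there is no death, $\varrho$ is constant, and $b(t,x)$ is arbitrary. Suppose also that the readout reports the accumulated hazard $A_1$, where $A_t=\int_0^tb(r,S_r)\,dr$. Include $A_t$ in the state, and retain each captured cell with probability $e^{-A_1}$. Then $m_t=\varrho e^{-A_t}$ and $\Gamma=\varrho(1-e^{-A_1})$. Hence $\kappa=0$, and Theorem 4.1(c) applies.

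**Complete models.** Let $P_{s,t}:L^2(\mu_t)\to L^2(\mu_s)$ denote the transition operators.

**Proposition 5.2 (A criterion for completeness).** *A neutral model is complete if every $P_{s,t}$ is injective with dense range and both readout kernels act injectively on finite signed measures. The condition on $P_{s,t}$ holds for the diffusions of Section 4.2. It also holds for finite-state chains with bounded time-dependent rates and a founder law of full support.*

One injective readout is additive noise in Euclidean space with nonvanishing characteristic function. Another is a vector of independent Poisson counts whose mean vector is a bounded injective function of the state.

## 6. Discussion and Conclusion

An endpoint coupling leaves intermediate dynamics free, but a barcoded snapshot contains more than a coupling. Under neutral growth, its dependence on clone size separates the contributions of different times. This dates fate decisions for arbitrary hidden Markov dynamics. It also determines the path law, up to the stated changes of clock and coordinates, for nondegenerate diffusions and for complete hidden models observed twice. For generative models such as LIFT, the results suggest matching pair statistics separately at each clone size.

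The results have several limits. We do not prove exact path identification under general state-dependent growth; there we obtain only (4.1), which is uninformative when $\kappa$ is large. The model excludes asymmetric division, interactions between cells, and a cell-cycle phase that resets at birth. We identify the division clock rather than separate birth and death rates, in keeping with the known ambiguity of birth-death models [21]. Finally, the path theorems concern exact laws. We give a finite-sample rate only for the decision curve, and we report no experiments.

## Appendix A. Mathematical Background

**Branching equations** [22]. Let $\mathsf G_{s,t}$ be the transition operator of the single-cell motion weighted by $\exp\int_s^t(b-\delta)$. Then $m_t=\mathsf G_{t,1}\varrho$. By the many-to-one formula, the tagged lineage has transition operators $P_{s,t}h=\mathsf G_{s,t}(m_th)/m_s$, and $\mu_0$ is the founder law reweighted by $m_0$.

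For $0\le f\le1$, let $u_t^f(x)$ be the expectation of $1-\prod_i(1-f(Y_i))$ starting from one cell at $(t,x)$. Conditioning on the first event gives the Fisher–KPP equation

$$
u_t^f=\mathsf G_{t,1}(\varrho\,\mathsf Kf)-\int_t^1\mathsf G_{t,r}\big(b_r(u_r^f)^2\big)\,dr. \tag{A.1}
$$

The population is dominated by a Yule process, so $N$ has an exponential moment.

**Support theorem** [23]. A smooth nondegenerate diffusion on a closed connected manifold, started from a law of full support, charges every uniform neighbourhood of every continuous path.

**Point realization** [24]. An isomorphism between the measure algebras of two Borel probability measures on Polish spaces is induced by a measure-preserving bijection between sets of full measure.

**Jackson's theorem** [25]. An $L$-Lipschitz function on $[0,1]$ is within $CL/k$, uniformly, of a polynomial of degree at most $k$.

# Supplementary Materials

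## SM1. Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.*

**Step 1: The equation along the tagged lineage.** Let $0\le f\le1$ and $U_t=u_t^f(S_t)/m_t(S_t)$. This process is bounded, since $m$ is bounded below. Dividing (A.1) by $m_t$ gives, for $t<1$,

$$
U_t=\mathbb E_tH_t,\qquad H_t=f(Y)-\int_t^1\lambda_rU_r^2\,dr .
$$

Moreover, $\Lambda(f)=\mathbb EU_0$.

**Step 2: Reduction to a linear equation.** Put $Z_t=\exp(-\int_0^t\lambda_rU_r\,dr)$. Both $Z$ and $H$ are absolutely continuous, and

$$
Z_1f(Y)=Z_tH_t+\int_t^1\lambda_rZ_rU_r(U_r-H_r)\,dr .
$$

The integrand has zero conditional mean given $\mathcal F_r$. Therefore $\mathbb E_t[fZ_1]=Z_tU_t$, and

$$
\mathbf B(fZ_1)=\int_0^1\lambda_tZ_tU_t\,dt=1-Z_1 .
$$

We have shown that

$$
(I+\mathbf Bf)Z_1=1,\qquad U_0=\mathbb E_0[fZ_1]. \tag{SM1.1}
$$

**Step 3: Expansion.** The operator $\mathbf B$ is bounded on $L^\infty$ as well as on $L^2$. Replace $f$ by $\epsilon f$ with small $\epsilon>0$ and solve (SM1.1) by a Neumann series. Comparing powers of $\epsilon$ proves (3.1) for $0\le f\le1$. Both sides are homogeneous polynomials in $f$, so the identity extends to all bounded complex $f$. Summation gives (3.2). The same argument before averaging over the founder gives, for small $f$,

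$$
u_0^f(S_0)=m_0(S_0)\,\mathbb E_0\big[f(I+\mathbf Bf)^{-1}1\big]. \tag{SM1.2}
$$

**Step 4: The time operator.** Let $F\in L^2$, and let $F_t$ be the càdlàg martingale $\mathbb E_tF$. Optional sampling gives $\Pi_\theta F=F_{\tau_\theta}$, which equals $F$ on $\{\theta\ge\Gamma\}$. Since $\mathbf T=\int_0^\infty(I-\Pi_\theta)\,d\theta$, the substitution $\theta=\Gamma_t$ gives

$$
\mathbf TF=\int_0^\Gamma(F-F_{\tau_\theta})\,d\theta=\Gamma F-\int_0^1\lambda_tF_t\,dt=\Gamma F-\mathbf BF.\qquad\square
$$

*Proof of Corollary 3.2.* Since $\mathbf B1=\Gamma$, formula (3.1) gives

$$
\frac{\mathsf E\binom N2}{\mathsf EN}=\mathbb E\Gamma,\qquad \frac{\mathsf E\binom N3}{\mathsf EN}=\mathbb E\Gamma^2 .
$$

For a geometric law, the second ratio is the square of the first. Hence $\Gamma$ is constant.

Conversely, let $\Gamma=\gamma$. Then $0\le\mathbf T\le\gamma$, $q\mathbf Q=\mathbf B(I+\mathbf B)^{-1}$, $\mathbf Q1=1$ and $\|\mathbf Q\|\le1$. Apply (SM1.1) to $f=1-zg$, with $0\le g\le1$ and $0\le z\le1$. It becomes $Z_1=(1-q)+zq\mathbf QgZ_1$, so

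$$
Z_1=(1-q)\sum_{j\ge0}(zq\mathbf Qg)^j1 .
$$

Using $\langle1,\mathbf QF\rangle=\langle1,F\rangle$, we obtain

$$
\Lambda(1-zg)=(1-q)\Big[1-\sum_{n\ge1}(1-q)q^{n-1}z^n\langle1,g(\mathbf Qg)^{n-1}1\rangle\Big].
$$

Comparison with the definition of $\Lambda$ proves the geometric law and (3.3). The latter extends to all bounded $g$ as a polynomial identity.

Finally, take $g=e^{\eta f}$ and differentiate (3.3) twice at $\eta=0$. Since $\mathbf Q1=1$,

$$
V_n=\sum_{i,j=1}^n\langle f,\mathbf Q^{|i-j|}f\rangle=\sum_{i,j=1}^n\int\chi^{|i-j|}\,d\nu_f. \tag{SM1.3}
$$

Taking the second difference gives (1.1). $\square$

## SM2. Proof of Theorem 4.1

**Step 1: Observable quantities.** The case $n=1$ of (3.1) gives the law of $Y$. Polarizing the case $n=2$ gives $\langle g,\mathbf B1\rangle=\mathbb E[g(Y)\Gamma]$ for every bounded $g$. This determines $\bar\gamma$, of which we fix a bounded version. It also determines

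$$
\kappa^2=\mathsf E\tbinom N3/\mathsf EN-\mathbb E\,\bar\gamma(Y)^2 .
$$

Set $D=\Gamma-\bar\gamma(Y)$ and $\mathbf H=\mathbf T-D$. By Theorem 3.1, for large $|\zeta|$ and small $\eta$,

$$
\Lambda\Big(\frac1{\zeta-\bar\gamma-\eta f}\Big)=\langle1,(\zeta-\mathbf H-\eta f)^{-1}1\rangle .
$$

With $R=(\zeta-\mathbf H)^{-1}$, it follows that

$$
J_f(\zeta)=\langle f\zeta R1,\;R\,f\zeta R1\rangle .
$$

The right side is holomorphic off the real axis, because $\mathbf H$ is self-adjoint. Uniqueness of analytic continuation proves (a).

**Step 2: Comparison with the time operator.** Let $\operatorname{Im}\zeta=\epsilon\ge\kappa$ with $\epsilon>0$, so that $\|R\|\le1/\epsilon$. Since $\mathbf H1=-D$, we have $\zeta R1=1-RD$ and $\|RD\|_2\le\kappa/\epsilon$. Thus

$$
|J_f(\zeta)-\langle f,Rf\rangle|\le\frac1\epsilon\Big(\frac{2\kappa}\epsilon+\frac{\kappa^2}{\epsilon^2}\Big)\le\frac{3\kappa}{\epsilon^2}.
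$$

Let $R_0=(\zeta-\mathbf T)^{-1}$. The spectral theorem gives

$$
R_0f=-\int_0^\infty\frac{\Pi_sf}{(\zeta-s)^2}\,ds .
$$

Conditional expectations contract $L^\infty$, so $\|R_0f\|_\infty\le\pi/\epsilon$. The resolvent identity $R-R_0=-RDR_0$ then yields

$$
|\langle f,(R-R_0)f\rangle|\le\pi\kappa/\epsilon^2 .
$$

Now $\langle f,R_0f\rangle=\int(\zeta-s)^{-1}\nu_f(ds)$. Taking imaginary parts and using $(3+\pi)/\pi<2$ proves (b).

If $\kappa=0$, let $\epsilon\downarrow0$ in (b) to recover $\nu_f$. Scaling and polarization complete (c). $\square$

## SM3. Proofs of Theorem 4.2 and Corollary 4.3

We first recall the logarithmic convexity argument for backward uniqueness [26].

**Lemma SM3.1.** *Let $\mu$ be a smooth positive probability measure on a closed manifold. Let $A_t=\frac12\operatorname{div}_\mu(a_t\,d\,\cdot)$, with $a_t$ smooth and positive definite. The associated transition operators $P_{s,t}$ and their adjoints are injective contractions on $L^2(\mu)$.*

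*Proof.* They are contractions because $\mu$ is invariant. For $h\ne0$, the function $w(t)=P_{s,t}^*h$ is smooth for $t>s$, solves $\dot w=A_tw$, and is nonzero near $s$. While $w\ne0$, put $\omega=-\langle A_tw,w\rangle/\|w\|^2\ge0$. Then

$$
\dot\omega=-\frac{\langle\dot A_tw,w\rangle}{\|w\|^2}-2\,\frac{\|A_tw\|^2\|w\|^2-\langle A_tw,w\rangle^2}{\|w\|^4}\le C\omega .
$$

Here we used Cauchy–Schwarz and $|\dot a_t|\le Ca_t$. Hence $\omega$ stays bounded after any time greater than $s$. Since $\frac d{dt}\log\|w\|^2=-2\omega$, the solution cannot reach zero. Reversing time proves the claim for $P_{s,t}$. $\square$

*Proof of Theorem 4.2.*

**Step 1: The clock is deterministic.** Write $\lambda(t,x)=b(t,x)m_t(x)$, a smooth positive function. By Corollary 3.2 and the support theorem, $\int_0^1\lambda(t,\xi_t)\,dt$ has the same value for every continuous path $\xi$.

Compare the path that stays at $x$ with paths that move quickly to $y$, remain there during an interval $I$, and return quickly. In the limit, $\int_I\lambda(t,x)\,dt=\int_I\lambda(t,y)\,dt$. So $\lambda$ does not depend on $x$. From now on we use the time variable $\Gamma_t/\gamma$.

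**Step 2: Coordinates moving with the flow.** The forward equation reads $\frac d{dt}\int h\,d\mu_t=\int c_t\cdot\nabla h\,d\mu_t$. Hence $(\Phi_t)_\#\mu_1=\mu_t$. By Itô's formula, $\widehat S_t=\Phi_t^{-1}(S_t)$ has constant marginal $\mu_1$ and generator

$$
A_t=\tfrac12\operatorname{div}_{\mu_1}(\widehat a_t\,d\,\cdot).
$$

Thus (ii) implies (iii), with $\Psi_t=\Phi'_t\circ\Phi_t^{-1}$. Under (iii), the relabelling preserves the filtration and the readout. It therefore intertwines the time operators, and Corollary 3.2 gives (i).

It remains to prove that (i) implies (ii). The equalities $\gamma=\gamma'$ and $\mu_1=\mu_1'$ follow from (3.1). For the rest of the proof, $P_{s,t}$ and $P'_{s,t}$ are the transition operators of $\widehat S$ and $\widehat S'$, acting on real $L^2(\mu_1)$.

**Step 3: Unitary maps between the models.** Theorem 4.1(c) gives $\|P_{t,1}f\|=\|P'_{t,1}f\|$ for every $t$ and bounded $f$. Both operators have dense range by Lemma SM3.1. Hence

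$$
W_tP_{t,1}f=P'_{t,1}f
$$

defines a unitary operator $W_t$, with $W_1=I$. The Chapman–Kolmogorov equation and density give

$$
W_sP_{s,t}=P'_{s,t}W_t\qquad(s\le t). \tag{SM3.1}
$$

For smooth $\phi$, we have $P_{s,t}\phi-\phi=\int_s^tP_{s,r}A_r\phi\,dr$. Since each $A_r$ is symmetric, the adjoint satisfies the analogous formula. Applying these formulas twice shows that, in $L^2$,

$$
P_{s,t}\phi,\ \ P^*_{s,t}\phi\ =\ \phi+(t-s)A_r\phi+O((t-s)^2), \tag{SM3.2}
$$

uniformly in $s\le r\le t$.

Unitarity and (SM3.1) imply $W_tP_{s,t}^*P_{s,t}=P_{s,t}'^*P'_{s,t}W_t$. Apply this identity to a smooth $\phi$, pair it with a smooth $\psi$, and expand as $s\uparrow t$. The result is

$$
\langle W_tA_t\phi,\psi\rangle=\langle W_t\phi,A'_t\psi\rangle\qquad(t>0). \tag{SM3.3}
$$

**Step 4: The unitary maps are constant.** Put $k(t)=\langle W_t\phi,\psi\rangle$. Expanding $\langle W_sP_{s,t}\phi,\psi\rangle=\langle W_t\phi,P_{s,t}'^*\psi\rangle$ by (SM3.2) gives

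$$
k(t)-k(s)=(t-s)\big[\langle W_sA_s\phi,\psi\rangle-\langle W_t\phi,A'_s\psi\rangle\big]+O((t-s)^2).
$$

The bracket is bounded, so $k$ is Lipschitz for every smooth pair $(\phi,\psi)$. Apply this continuity to the pair $(\phi,A'_s\psi)$. As $t\downarrow s>0$, the bracket tends to

$$
\langle W_sA_s\phi,\psi\rangle-\langle W_s\phi,A'_s\psi\rangle,
$$

which vanishes by (SM3.3).

The Lipschitz function $k$ has zero right derivative on $(0,1)$, so it is constant. Therefore $W_t=W_1=I$. Now (SM3.3) gives $A_t=A'_t$, and hence $\widehat a_t=\widehat a'_t$, for $t>0$. Continuity covers $t=0$. $\square$

*Proof of Corollary 4.3.* Let $\alpha(s)$ and $\alpha'(s)$ be the physical times at normalized clock value $s$. On the clock, the inverse diffusion tensors are $g/\dot\alpha(s)$ and $g'/\dot\alpha'(s)$. By Theorem 4.2(iii), $\Psi_s$ is an isometry between them. With $d=\dim E$, comparison of volumes gives

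$$
\dot\alpha(s)^{-d/2}\operatorname{vol}(g)=\dot\alpha'(s)^{-d/2}\operatorname{vol}(g').
$$

So $\dot\alpha'/\dot\alpha$ is constant. Both derivatives integrate to one, and hence $\alpha=\alpha'$. Since $\Psi_1=\mathrm{id}$, we get $g=g'$.

In physical time, $\Psi_t$ is now a smooth family of isometries of $g$. Its velocity $\xi_t=\dot\Psi_t\circ\Psi_t^{-1}$ is a Killing field, and Itô's formula gives

$$
v'_t=(\Psi_t)_*v_t+\xi_t .
$$

In case (b), $\xi_t=0$. In case (a), isometries preserve gradients, so $\xi_t=\nabla h_t$ for some function $h_t$. Killing fields have zero divergence, so $h_t$ is harmonic and therefore constant. Again $\xi_t=0$. Thus $\Psi_t=\mathrm{id}$ for all $t$, and the drifts and founder laws agree. $\square$

## SM4. Proofs of Theorem 4.4 and Proposition 5.2

Let $N_*$ count the cells alive just before the early sampling, and let $N_0,N_1$ be the two sample sizes. For a small bounded function $h$ on $E$, set

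$$
G(h)=\mathsf E\Big[1-\prod_{j\le N_*}\big(1-h(S^j_{t_0})\big)\Big].
$$

Apply Theorem 3.1 on $[0,t_0]$, with full capture and the state as readout. It gives a convergent expansion

$$
\frac{G(h)}{\mathsf EN_*}=\int h\,d\mu_{t_0}-\alpha\langle h,\mathsf Ch\rangle+\text{terms of degree at least three}, \tag{SM4.1}
$$

where

$$
\lambda_r^0=b(r)e^{\int_r^{t_0}(b-\delta)},\qquad \alpha=\int_0^{t_0}\lambda_r^0\,dr,\qquad \mathsf C=\frac1\alpha\int_0^{t_0}\lambda_r^0\,P^*_{r,t_0}P_{r,t_0}\,dr .
$$

The self-adjoint Markov operator $\mathsf C$ is the clone-mate kernel. The variables of Section 4.3 are defined by

$$
\mathbb E[\varphi(X)\mid\mathcal F_1]=\mathsf K_0\varphi(S_{t_0}),\qquad \mathbb E[\varphi(\widetilde X)\mid\mathcal F_1]=\mathsf C\mathsf K_0\varphi(S_{t_0}).
$$

In this section, $\mathbf B,\mathbf T$ and $\tau_\theta$ refer to the interval $[t_0,1]$. Put $m=m_{t_0}$ and $\beta=\int_{t_0}^1\lambda_t\,dt$, so that $\mathbf B=\beta-\mathbf T$.

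**Lemma SM4.1 (Three-way moments at every time).** *Under neutral growth, the two-snapshot law determines $\beta$. For bounded $\varphi,f,g$ and $0\le\theta\le\beta$, it also determines*

$$
\mathbb E\big[\varphi(\widetilde X)\,p^f_{\tau_\theta}\,p^g_{\tau_\theta}\big]\qquad\text{and}\qquad\langle p^f_{t_0},\mathsf Cp^g_{t_0}\rangle .
$$

*Proof.* By the branching property, for small $\varphi$ and $f$,

$$
\mathsf E\Big[1-\prod_j(1-\varphi(X_j))\prod_i(1-f(Y_i))\Big]=G\big(\varrho_0\mathsf K_0\varphi+(1-\varrho_0)u^f_{t_0}\big), \tag{SM4.2}
$$

where $X_j$ are the early readouts. The observed law determines this expression divided by $\mathsf EN_0=\varrho_0\mathsf EN_*$. Its first- and second-order terms at constant arguments show that the following numbers are determined:

$$
c:=\frac{(1-\varrho_0)m}{\varrho_0}=\frac{\mathsf EN_1}{\mathsf EN_0},\qquad
\ell:=\alpha(1-\varrho_0)m=\frac{\mathsf E[N_0N_1]}{2\,\mathsf EN_0},\qquad
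\beta=\frac{\mathsf E\binom{N_1}2}{\mathsf EN_1}-\ell .
$$

Take $\zeta$ large and real, let $f_\epsilon=1/(\zeta-\beta-\epsilon g)$, and put $R_0=(\zeta-\mathbf T)^{-1}$. We have $R_01=\zeta^{-1}$ and $\mathbb E_{t_0}R_0=\zeta^{-1}\mathbb E_{t_0}$. Hence (SM1.2) gives

$$
\frac{u^{f_\epsilon}_{t_0}}m=\frac1\zeta+\frac\epsilon{\zeta^2}\,p^g_{t_0}+\frac{\epsilon^2}{\zeta^2}\,\mathbb E_{t_0}[gR_0g]+O(\epsilon^3).
$$

In (SM4.2), use $f_\epsilon$ as the late test function and $\eta\varphi-c/\zeta$ as the early one. This choice cancels the constant term, and the argument of $G$ becomes

$$
\varrho_0\Big(\eta\,\mathsf K_0\varphi+\frac{c\epsilon}{\zeta^2}\,p^g_{t_0}+\frac{c\epsilon^2}{\zeta^2}\,\mathbb E_{t_0}[gR_0g]+O(\epsilon^3)\Big).
$$

Only the quadratic and cubic terms of (SM4.1) contribute to the coefficient of $\eta\epsilon^2$. After division by $\mathsf EN_0$, that coefficient is

$$
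-\frac{2\ell}{\zeta^2}\int\frac{\sigma(d\theta)}{\zeta-\theta}+\frac{k}{\zeta^4},\qquad
\sigma([0,\theta])=\mathbb E\big[\varphi(\widetilde X)(p^g_{\tau_\theta})^2\big].
$$

Here $k$ does not depend on $\zeta$, and $\sigma$ is a finite signed measure on $[0,\beta]$.

Expand in powers of $1/\zeta$. Since $\ell>0$, every moment of $\sigma$ except the first is determined. Polynomials with no linear term form an algebra that contains the constants and separates points of $[0,\beta]$. By the Stone–Weierstrass theorem, $\sigma$ is determined. Polarization proves the first assertion.

For the second, set $\varphi=0$ in (SM4.2) and divide by $\mathsf EN_1$. The part quadratic in $f$ is

$$
-\int_0^\beta\mathbb E\big[(p^f_{\tau_\theta})^2\big]\,d\theta-\ell\,\langle p^f_{t_0},\mathsf Cp^f_{t_0}\rangle .
$$

The integral is known from the first assertion with $\varphi=1$. Polarization finishes the proof. $\square$

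*Proof of Theorem 4.4.* Align the two clocks, and regard $p_t^f$ as a function on $E$.

**Step 1: Unitary maps.** By completeness, the functions $p_t^f$ are dense in $L^2(\mu_t)$. Lemma SM4.1 with $\varphi=1$ gives a unitary operator $W_t:L^2(\mu_t)\to L^2(\mu'_t)$ satisfying $W_tp_t^f=p_t'^f$. In particular, $W_t1=1$. The Markov property and density give

$$
W_sP_{s,t}=P'_{s,t}W_t .
$$

**Step 2: The maps preserve products.** Define $\psi_\varphi(S_t)=\mathbb E[\varphi(\widetilde X)\mid S_t]$. Lemma SM4.1 and density imply

$$
W_t(\psi_\varphi h)=\psi'_\varphi\,W_th\qquad(h\in L^2(\mu_t)).
$$

Taking $h=1$ gives $W_t\psi_\varphi=\psi'_\varphi$.

The functions $\psi_\varphi$ are dense by the other completeness condition. Let $h$ be bounded, and let $\psi_\varphi$ tend to any $k\in L^2(\mu_t)$. The left side converges in $L^2$ and the right side in $L^1$. Therefore

$$
W_t(kh)=(W_tk)(W_th).
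$$

Thus $W_t$ sends indicators to indicators and preserves complements, intersections and measure. By symmetry, so does its inverse. The point realization theorem gives a bijection $\Psi_t$ with $(W_th)\circ\Psi_t=h$.

**Step 3: The ancestor's own readout.** Write $W=W_{t_0}$. The second assertion of Lemma SM4.1 gives $W\mathsf C=\mathsf C'W$. Step 2 gives $W\mathsf C\mathsf K_0\varphi=\mathsf C'\mathsf K'_0\varphi$. Hence

$$
\mathsf C'(W\mathsf K_0\varphi-\mathsf K'_0\varphi)=0 .
$$

The operator $\mathsf C'$ is injective. Indeed, $\mathsf C'h=0$ implies $\mathbb E[h(S'_{t_0})\varphi(\widetilde X')]=0$ for every $\varphi$, and completeness applies. So $W\mathsf K_0\varphi=\mathsf K'_0\varphi$.

**Step 4: Joint laws.** For $t_0\le t_1<\dots<t_n<1$ and bounded test functions,

$$
\mathbb E\Big[\varphi(X)\prod_{j=1}^nh_j(S_{t_j})\,f(Y)\Big]
=\Big\langle\mathsf K_0\varphi,\ P_{t_0,t_1}\big(h_1P_{t_1,t_2}(h_2\cdots P_{t_{n-1},t_n}(h_np^f_{t_n}))\big)\Big\rangle .
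$$

Steps 1–3 turn the right side into the same expression for the primed model, with $h_j$ replaced by $W_{t_j}h_j$. This proves the theorem. $\square$

*Proof of Proposition 5.2.* Suppose $\mathbb E[h(S_t)\mid Y]=0$. Then $\mathsf K$ annihilates the signed measure $(P^*_{t,1}h)\mu_1$. Hence $P^*_{t,1}h=0$, and $h=0$ by density of the range of $P_{t,1}$.

Suppose instead that $\mathbb E[h(S_t)\mid\widetilde X]=0$. Injectivity of $\mathsf K_0$ gives $\mathsf Ck=0$ for $k=P_{t_0,t}h$. Since

$$
\alpha\langle k,\mathsf Ck\rangle=\int_0^{t_0}\lambda_r^0\|P_{r,t_0}k\|^2\,dr,
$$

injectivity of the transition operators gives $k=0$ and then $h=0$.

For diffusions, the condition on $P_{s,t}$ follows from Lemma SM3.1 in the coordinates $\widehat S_t$, which can be constructed in any time parametrization. For finite chains, every $\mu_t$ has full support, and $P_{s,t}$ is invertible as the fundamental matrix of a linear differential equation. $\square$

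## SM5. Proofs of Proposition 2.1 and Theorem 5.1

*Proof of Proposition 2.1.* Write $\Gamma=\gamma$, and let $\nu$ be a probability measure on $[0,\gamma]$. Give the founder a heritable label $\Theta\sim\nu$. At clock time $\Theta$, each living cell tosses an independent fair sign. Its descendants inherit this sign and report it as their readout. In this model, $\nu_f=\nu$.

Given $\Theta=\theta$, we have $\mathbf Q1=1$ and $\mathbf Qf=\chi(\theta)f$. The span of $1$ and $f$ is invariant under multiplication by functions of $Y$. By (3.3), the law of a clone of size $n$ is therefore a polynomial of degree at most $n-1$ in $\chi(\theta)$. Also, $N$ is independent of $\Theta$. It suffices to choose $\nu,\nu'$ with equal moments of $\chi$ up to order $k-1$.

Take the uniform measures on the angles $\{2j\pi/k\}$ and $\{(2j+1)\pi/k\}$, for $0\le j<k$. Let $\nu,\nu'$ be their images under

$$
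\omega\longmapsto\chi^{-1}\big((1+\cos\omega)/2\big).
$$

The two uniform measures agree on trigonometric polynomials of degree below $k$, so the required moments agree. The atoms of $\nu$ and $\nu'$ alternate along $[0,\gamma]$. They have mass $1/k$ at the two endpoints and mass $2/k$ in the interior. The difference of the distribution functions thus alternates between $1/k$ and $-1/k$. $\square$

*Proof of Theorem 5.1.*

**Step 1: Lower bound.** The two clone laws in Proposition 2.1 have total variation distance at most $\mathsf P(N>k\mid N\ge1)=q^k$. Their curves have $L^1$ distance $\gamma/k$. By the triangle inequality, the sum of the two risks of any estimator is at least

$$
\frac\gamma k(1-Mq^k).
$$

Choose $k=\lceil\log(2M)/\log(1/q)\rceil$.

**Step 2: Estimating moments.** Constants below depend only on $\gamma$. Set $\widehat V_0=0$ and

$$
\widehat V_n=\frac1{M(1-q)q^{n-1}}\sum_{\text{clones of size }n}\Big(\sum_iY_i\Big)^2 .
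$$

This estimator is unbiased, with variance at most $n^4/(M(1-q)q^{n-1})$. Substituting it into (1.1) gives estimates $\widehat c_n$ of $c_n=\int\chi^n\,d\nu_f$. The error $\Delta=\max_{1\le n\le k}|\widehat c_n-c_n|$ satisfies

$$
\mathsf E\Delta\le C^kM^{-1/2}.
$$

From a fixed countable weakly dense set of probability measures on $[0,\gamma]$, choose $\widehat\nu$ to minimize $\max_{1\le n\le k}|\int\chi^n\,d\widehat\nu-\widehat c_n|$ to within $M^{-1/2}$. Its first $k$ moments of $\chi$ differ from those of $\nu_f$ by at most $2\Delta+M^{-1/2}$. Let $\widehat{\mathcal E}$ be its tail function.

**Step 3: From moments to the curve.** The loss equals

$$
\sup_\phi\int\phi\,d(\widehat\nu-\nu_f),
$$

where $\phi$ ranges over $1$-Lipschitz functions on $[0,\gamma]$ with $\phi(0)=0$. The function $\phi\circ\chi^{-1}$ is $C$-Lipschitz on $[0,1]$. By Jackson's theorem, it is within $C/k$ of a polynomial of degree at most $k$.

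This polynomial is bounded by $C$ on $[0,1]$. Expanding it in shifted Chebyshev polynomials shows that the absolute values of its monomial coefficients sum to at most $C^k$. After enlarging $C$, the risk is therefore at most

$$
C/k+C^kM^{-1/2}.
$$

Taking $k$ to be a sufficiently small multiple of $\log M$ proves the upper bound for large $M$. The remaining values of $M$ are covered by the trivial bound $\gamma$. $\square$

## References

1. B. Yang, J. Ying, Y. Wang, P. Zhou and L. Zhang, *LIFT: Latent flow matching for probabilistic cell fate dynamics with single cell snapshots*, arXiv preprint, November 2026.
2. B. A. Biddy et al., *Single-cell mapping of lineage and identity in direct reprogramming*, Nature 564 (2018).
3. C. Weinreb, A. Rodriguez-Fraticelli, F. D. Camargo and A. M. Klein, *Lineage tracing on transcriptional landscapes links state to fate during differentiation*, Science 367 (2020).
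4. C. Weinreb, S. Wolock, B. K. Tusi, M. Socolovsky and A. M. Klein, *Fundamental limits on dynamic inference from single-cell snapshots*, Proc. Natl. Acad. Sci. USA 115 (2018).
5. H. Lavenant, S. Zhang, Y.-H. Kim and G. Schiebinger, *Toward a mathematical theory of trajectory inference*, Ann. Appl. Probab. 34 (2024).
6. V. Guan, J. Janssen, N. Lanzetti, A. Terpin, G. Schiebinger and E. Robeva, *Gradient-flow SDEs have unique transient population dynamics*, AISTATS 2026, arXiv:2505.21770.
7. N. D. Nguyen and V. Malysheva, *Beyond gradient flow: Identifiability and recovery from distribution snapshots*, arXiv:2609.35060.
8. S. Hormoz, Z. S. Singer, J. M. Linton, Y. E. Antebi, B. I. Shraiman and M. B. Elowitz, *Inferring cell-state transition dynamics from lineage trees and endpoint single-cell measurements*, Cell Syst. 3 (2016).
9. W. Fang et al., *Quantitative fate mapping: A general framework for analyzing progenitor state dynamics via retrospective lineage barcoding*, Cell 185 (2022).
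10. E. Ventre et al., *Trajectory inference for a branching SDE model of cell differentiation*, preprint, 2023.
11. G. Gowri et al., *Learning developmental dynamics from lineage context*, arXiv:2610.40447.
12. S.-W. Wang et al., *CoSpar identifies early cell fate biases from single-cell transcriptomic and lineage information*, Nat. Biotechnol. 40 (2022).
13. L. J. Ruske et al., *Coupled differentiation and division of embryonic stem cells inferred from clonal snapshots*, arXiv:2004.12902.
14. S. E. Luria and M. Delbrück, *Mutations of bacteria from virus sensitivity to virus resistance*, Genetics 28 (1943).
15. D. G. Kendall, *On the generalized "birth-and-death" process*, Ann. Math. Statist. 19 (1948).
16. A. Lambert and T. Stadler, *Birth–death models and coalescent point processes: The shape and probability of reconstructed phylogenies*, Theor. Popul. Biol. 90 (2013).
17. B. Misra, I. Prigogine and M. Courbage, *From deterministic dynamics to probabilistic descriptions*, Physica A 98 (1979).
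18. C. Dellacherie, S. Martínez, J. San Martín and D. Taïbi, *Noyaux potentiels associés à une filtration*, Ann. Inst. H. Poincaré Probab. Statist. 34 (1998).
19. Y. Hu and S. M. Schennach, *Instrumental variable treatment of nonclassical measurement error models*, Econometrica 76 (2008).
20. W. Kong and G. Valiant, *Spectrum estimation from samples*, Ann. Statist. 45 (2017).
21. S. Louca and M. W. Pennell, *Extant timetrees are consistent with a myriad of diversification histories*, Nature 580 (2020).
22. N. Ikeda, M. Nagasawa and S. Watanabe, *Branching Markov processes I–III*, J. Math. Kyoto Univ. 8–9 (1968–1969).
23. D. W. Stroock and S. R. S. Varadhan, *On the support of diffusion processes with applications to the strong maximum principle*, Proc. Sixth Berkeley Symp., vol. III, 1972.
24. J. von Neumann, *Einige Sätze über messbare Abbildungen*, Ann. of Math. 33 (1932).
25. R. A. DeVore and G. G. Lorentz, *Constructive Approximation*, Springer, 1993.
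26. S. Agmon and L. Nirenberg, *Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space*, Comm. Pure Appl. Math. 20 (1967).
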